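# A Classification of Monotone Mediation Models for Probabilities of Causation

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct and indirect probabilities of causation (PoC) are identified under a monotonicity assumption that appears to be nonparametric. We classify the models that satisfy it. For a continuous treatment and a mediator of any finite dimension, with arbitrary independent noises, the indirect effect must act, piecewise and up to a change of scale, through one of three groups: location, location–scale, or projective. Under regularity conditions, a scalar mediator leaves only a reparametrized Baron–Kenny model, and several scalar mediators leave only a reparametrized linear path model. The restrictions persist when the mediator is unobserved. They give an exact criterion for when ordinary rank preservation is compatible with a finite-dimensional mediating mechanism, and a rank-three constraint on the distribution of treatment and outcome alone.

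## Introduction

Probabilities of causation, such as the probability of necessity and sufficiency (PNS), depend on the joint law of potential outcomes (Pearl 1999). Their identification usually rests on monotonicity (Tian and Pearl 2000; Kawakami, Kuroki, and Tian 2024). For continuous outcomes, monotonicity in the noise amounts to *rank preservation*. This condition also supports much work on distributional effects and counterfactual prediction (Heckman, Smith, and Clements 1997; Chernozhukov and Hansen 2005; Nasr-Esfahany, Alizadeh, and Shah 2023; Kawakami and Tian 2026).

Mediation analysis began with linear models (Wright 1934; Baron and Kenny 1986), and a main aim since Pearl (2001) has been to dispense with linearity. Rubinstein, Cuellar, and Malinsky (2025) studied mediated PoC for binary variables. Kawakami and Tian (2025a) identified direct and indirect PNS for general variables by assuming that the *composition* of the mediator and outcome mechanisms is monotone in the combined noise. They later extended this to two mediators (Kawakami and Tian 2025b). Their assumption requires independent noises, entering at different stages, to merge into a single rank. This raises three questions:

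> **(Q1).** *Which distributions and mechanisms are compatible with this assumption?*
>
> **(Q2).** *What does it imply when the mediator is never measured?*
>
> **(Q3).** *Which models satisfy it along all paths of a causal graph?*

Theorems 1–4 answer (Q1). The main result is the classification in Theorem 2, and Theorem 4 extends it to a weaker form of monotonicity that applies to binary outcomes. Theorems 5 and 6 answer (Q2) and (Q3).

Rank assumptions have been tested using pre-treatment covariates (Dong and Shen 2018; Frandsen and Lefgren 2018), and Braun, Daoud, and Peña (2026) use covariates to identify and test counterfactual maps. Our restrictions need no covariates. Additive noise models are known not to be closed under marginalizing a mediator (Peters, Janzing, and Schölkopf 2017; Cai et al. 2019). We determine when rank preservation survives mediation, without assuming a form for the mechanisms.

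The closest mathematical precedents are the generalized associativity equation (Aczél 1966) and overlapping separability (Gorman 1968). Both derive additivity from two ways of grouping arguments, and so anticipate our scalar conclusions for continuous, strictly monotone mechanisms. Theorem 2 allows vector mediators, arbitrary noise spaces and measurable mechanisms, and two non-additive geometries then appear.

## Notations and Background

Let $\mathcal H$ be the group of increasing homeomorphisms of $\mathbb R$, and $\mathcal D$ the set of continuous, strictly increasing cumulative distribution functions (CDFs). Both carry the topology of pointwise, equivalently locally uniform, convergence. If $Y$ has CDF $F$, then $g(Y)$ has CDF $g\cdot F=F\circ g^{-1}$. This action is *free*: $g\cdot F=F$ forces $g=\mathrm{id}$. We write TV for total variation distance. Covariates are held fixed throughout.

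**Structural causal models (SCM).** We consider the SCM $\mathcal M$:
$$X:=f_X(U_X),\qquad M:=f_M(X,U_M),\qquad Y:=f_Y(X,M,U_Y).$$
The functions are measurable, $Y$ is real, and the domains $\Omega_X,\Omega_M$ are standard Borel. The noises are independent and take values in arbitrary spaces.

**Causal mediation analysis.** Let $\mu_x$ be the law of $M_x$ and $F_{x,m}$ the CDF of $Y_{x,m}$. These are the conditional laws of $M$ given $X=x$ and of $Y$ given $X=x,M=m$. The nested outcome $Y_{x',M_x}$ has CDF
$$\rho_{x',x}(y)=\int F_{x',m}(y)\,\mu_x(dm).$$
We fix a reference treatment $o\in\Omega_X$. The next two assumptions correspond to the support and positivity conditions of Kawakami and Tian (2025a).

**Assumption 1** (Common support). Each $F_{x,m}$ has an almost everywhere positive density on $\mathbb R$.

**Assumption 2** (Positivity). The laws $\mu_x$ are mutually absolutely continuous.

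**Probabilities of causation.** The natural indirect PNS is
$$\text{NI-PNS}(y;x',x)=\mathbb P(Y_{x'}<y\le Y_x,\ y\le Y_{x',M_x}).$$
The natural direct PNS is the remainder of the total PNS, $\mathbb P(Y_{x'}<y\le Y_x)$.

**Definition 1** (Monotonicity). $\mathcal M$ is *rank preserving* if $\rho_{x',x}(Y_{x',M_x})=\rho_{o,o}(Y_o)$ almost surely (a.s.) for all $x',x$. It is *threshold monotone at $y$* if any two of the events $\{Y_{x',M_x}\ge y\}$ are nested up to null sets.

Under Assumption 1, rank preservation is Assumption 5 of Kawakami and Tian (2025a). Indeed, variables that are monotone in one total order on the noise have nested sublevel sets, and hence equal ranks. Conversely, the noise can be ordered by the common rank. Threshold monotonicity at every $y$ is their Assumption 5′. Either condition gives their formula
$$\text{NI-PNS}(y;x',x)=\max\big\{\rho_{x',x'}(y)-\max\{\rho_{x,x}(y),\rho_{x',x}(y)\},\,0\big\}.\tag{1}$$

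That paper states that the two conditions are equivalent, but the second is strictly weaker. For example, take $Y=U_1+X|U_2|$ with $U_1,U_2$ independent standard normal. We therefore treat them separately.

## Monotone Models with One Mediator

### Definition of the mediation group

**Definition 2** (Mediation group). Let
$$\varphi_x=\rho_{o,x}^{-1}\circ\rho_{o,o},\qquad \psi_x=\rho_{x,o}^{-1}\circ\rho_{o,o}$$
be the quantile–quantile maps of the indirect and direct effects. The *mediation group* $G\subset\mathcal H$ is generated by the $\varphi_x$. A threshold $y$ is *neutral* if $\rho_{o,x}(y)$ does not depend on $x$, that is, if $G$ fixes $y$. The *cells* are the connected components of the set of non-neutral thresholds.

Under Assumption 2, all these objects are determined by the observed conditional laws.

### Testable implications

**Theorem 1** (Sharp testable implications). *Let $(\mu_x)$ and $(F_{x,m})$ satisfy Assumptions 1 and 2. They are generated by a rank-preserving SCM if and only if:*

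1. *for every $x$, $F_{x,m}=\psi_x\cdot F_{o,m}$ for $\mu_o$-almost every $m$; and*
2. *the law of the random CDF $F_{o,M}\circ\varphi_x$, with $M\sim\mu_x$, does not depend on $x$.*

**Corollary 1** (Finite mediators). *Under Assumptions 1 and 2, if $\mathcal M$ is rank preserving and $\Omega_M$ is finite, then $Y_{x',M_x}=Y_{x'}$ a.s. In particular, NI-PNS is identically zero.*

### Classification

**Assumptions.** We now consider a continuous treatment and a finite-dimensional mediator.

**Assumption 3** (Finite dimension). $\Omega_X$ is an open interval and $\Omega_M$ is a Borel subset of $\mathbb R^d$. For each $y$, $\rho_{o,x}(y)$ is continuous in $x$ and $F_{o,m}(y)$ is locally Lipschitz in $m$.

For smooth outcome laws, positivity can be replaced by a local condition that permits bounded mediator noise.

**Assumption 2′** (Local overlap). $\Omega_X$ is an open interval, $x\mapsto\mu_x$ is TV-continuous, and $\rho_{o,x}(y)$ is $C^\infty$ in $(x,y)$ with positive $y$-derivative.

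Three subgroups of $\mathcal H$ appear, of dimensions 1, 2 and 3:

- $\mathrm{Loc}$ consists of the maps $t\mapsto t+b$.
- $\mathrm{Aff}$ consists of the maps $t\mapsto at+b$ with $a>0$.
- $\mathrm{Proj}$ consists of the $g\in\mathcal H$ for which some $B\in SL_2(\mathbb R)$ makes $(\cos g(t),\sin g(t))^\top$ a positive multiple of $B(\cos t,\sin t)^\top$ for all $t$.

**Definition 3** (Geometry). A *geometry* assigns to each cell $I$ an increasing homeomorphism $h_I:I\to\mathbb R$ and a group $\Gamma_I\in\{\mathrm{Loc},\mathrm{Aff},\mathrm{Proj}\}$. Its group $\Gamma$ consists of the $g\in\mathcal H$ that fix all neutral thresholds and satisfy $h_Igh_I^{-1}\in\Gamma_I$ for every cell.

**Lemmas.** Let $\nu$ be the law of $F_{o,M_o}$ on $\mathcal D$, and $g\nu$ its image under $g\in\mathcal H$. Let $\dim G$ be the supremum of the covering dimensions of the compact subsets of $G$.

**Lemma 1.** *Under Assumption 1 and either 2 or 2′, rank preservation implies that, a.s.,*
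$$F_{o,M_x}=\varphi_x\cdot F_{o,M_o},\qquad F_{x',M_x}=\psi_{x'}\cdot F_{o,M_x},\qquad Y_{x',M_x}=\psi_{x'}\varphi_x(Y_o).$$

**Lemma 2.** *If Assumption 3 also holds, then for every $\mathbf y\in\mathbb R^{d+1}$ the orbit $\{(g(y_1),\dots,g(y_{d+1})):g\in G\}$ is Lebesgue null.*

**Lemma 3.** *If all these orbits are null, then $\dim G\le d$.*

**Classification theorems.**

**Theorem 2** (Classification). *Suppose Assumptions 1 and 3 hold, together with 2 or 2′.*

(A) *If $\mathcal M$ is rank preserving, then $G$ admits the structure of a connected Lie group of dimension at most $d$. Its action on each cell is conjugate to $\mathrm{Loc}$, $\mathrm{Aff}$ or $\mathrm{Proj}$. The second case requires $d\ge2$ and the third requires $d\ge3$.*

(B) *$\mathcal M$ is rank preserving if and only if there are a geometry with group $\Gamma$, measurable maps $A:\Omega_M\to\Gamma$ and $W:\Omega_M\to\mathcal D$, elements $\gamma_x\in\Gamma$, and a real random variable $\varepsilon$ such that, a.s. for all $x',x$,*
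$$A(M_x)=\gamma_xA(M_o),\qquad W(M_x)=W(M_o),\qquad Y_{x',M_x}=\psi_{x'}\big(A(M_x)(\varepsilon)\big),\tag{2}$$
*and $\varepsilon$ has conditional CDF $W(M_o)$ given $(U_X,U_M)$.*

The feature $W$ is unaffected by treatment, so it behaves as a baseline covariate. On each cell, the whole indirect effect therefore passes through at most three numerical summaries of the mediator, however large $d$ is. Theorem 5 shows that all three groups occur.

**Theorem 3** (Scalar mediator). *In Theorem 2, let $\mathcal M$ be rank preserving with $G$ nontrivial. Let $\Omega_M$ be an open interval in which every nonempty open set has positive mass under some $\mu_x$. Let $F_{o,m}(y)$ be $C^1$ in $(m,y)$ with positive $y$-derivative. Then $G$ is a one-parameter group $\{\Phi_t\}$, and there are real functions $a,b$ with*
$$b(M_x)=a(x)+\varepsilon_M,\qquad Y_{x',M_x}=\psi_{x'}\Phi_{b(M_x)}(\varepsilon),$$
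*where $X,\varepsilon_M,\varepsilon$ are independent. If no threshold is neutral, there are $h_{x'}\in\mathcal H$ and a function $\varepsilon_Y$ of $\varepsilon$ such that*
$$b(M_x)=a(x)+\varepsilon_M,\qquad h_{x'}(Y_{x',M_x})=b(M_x)+\varepsilon_Y.\tag{3}$$

Equation (3) is the Baron–Kenny model for the index $b(M)$, with the outcome read on a treatment-specific scale.

Threshold monotonicity is equally rigid when the direct effect can move the response probability through its whole range. The group then acts on the dose axis.

**Theorem 4** (Threshold monotonicity). *Let $\Omega_X=\mathbb R$, let $Y$ be any real outcome, possibly binary, and fix $y$. Suppose each $p_m(s)=\mathbb P(Y_{s,m}\ge y)$ is a CDF in $s$. Suppose the assumptions of Theorem 2 hold with $p_m$ in place of $F_{x,m}$, and define the cells accordingly. Then $\mathcal M$ is threshold monotone at $y$ if and only if the representation in Theorem 2(B) holds with its last equation replaced by*
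$$\{Y_{x',M_x}\ge y\}=\{A(M_x)(\varepsilon)<x'\}\quad\text{a.s.}$$
*Under the conditions for (3), this event is $\{b(M_x)+\varepsilon_Y<h(x')\}$ for some $h\in\mathcal H$.*

**Remark 1.** Under Assumption 2, the proof of Theorem 2 uses only that $\Omega_X$ is path connected, so it covers vector treatments. Part (B) also holds for a binary treatment under Assumptions 1 and 2 alone. In that case $G$ is cyclic, and its generator is conjugate on each cell to $t\mapsto t\pm1$. Hence $G$ lies in the group of a geometry, which is all that the proof of (B) needs.

**Remark 2.** Neither overlap nor connectedness can be dropped. With $M=X$, every rank-preserving dose–response model occurs. With $\Omega_X=\{0,1,2\}$, let $\varphi_0=\mathrm{id}$, let $\varphi_1(y)=y+1$, and let $\varphi_2\neq\mathrm{id}$ be a compactly supported diffeomorphism. Give $U_M$ full support on the countable group they generate, and set $M=\varphi_XU_M$ and $Y=M(U_Y)$ with $U_Y$ normal. This model is rank preserving and has one cell. But $\varphi_2$ fixes an interval, which no nontrivial element of the three groups does.

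## Monotone Models with an Unobserved Mediator

Suppose we know only the CDFs $R_x$ of $Y_x$, for $x$ in an open interval, as in a randomized dose–response trial. Assume that they have continuous positive densities and that $R_x(y)$ is continuous in $x$.

Call a mediator *complete* if $f_Y$ does not depend on $x$. Definition 1 then reduces to ordinary rank preservation of $(Y_x)$. The group $G$ is generated by the maps $R_x^{-1}\circ R_o$, so it is known without observing $M$.

**Theorem 5** (Minimal mediator dimension). *Let $d^*$ be the least $d$ for which $(R_x)$ is generated by a rank-preserving SCM with a complete $d$-dimensional mediator satisfying the assumptions of Theorem 2. Set $d^*=\infty$ if there is none. Then*
$$d^*=\dim G.$$
*If no threshold is neutral, then $d^*\in\{1,2,3,\infty\}$. The finite values occur exactly when $G$ is conjugate to $\mathrm{Loc}$, $\mathrm{Aff}$ and $\mathrm{Proj}$, respectively.*

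Each finite value occurs. Take $R_x=\gamma_x\cdot R_o$, where $\gamma$ is a continuous path with $\gamma_o=\mathrm{id}$ that generates the chosen group.

The classification also has a simple differential consequence. Define
$$S(x,p)=-\partial_x\rho_{o,x}(y)\big|_{y=\rho_{o,x}^{-1}(p)}.$$
For a rank-preserving model with a complete mediator, $\max\{S(x,p),0\}$ is the PNS per unit of a small dose increase, at the $p$-quantile of the outcome.

**Corollary 2** (Rank-three constraint). *In Theorem 2, let $\mathcal M$ be rank preserving and let $\rho_{o,x}(y)$ be $C^1$ with positive $y$-derivative. Then every matrix $[S(x_j,p_i)]$ has rank at most $d$. If the thresholds $\rho_{o,o}^{-1}(p_i)$ lie in one cell, its rank is also at most 3.*

Linear quantile regression (Koenker 2005) is a standard way to specify heterogeneous, rank-preserving effects. It passes this test only in a special case.

**Corollary 3** (Linear quantile models). *Let $o=0$ and $R_x^{-1}(p)=\beta_0(p)+x\beta_1(p)$, where $\beta_0,\beta_1$ are $C^1$ and $\beta_0'+x\beta_1'>0$. If $\beta_1$ is an affine function of $\beta_0$, then $d^*\le1$. Otherwise $d^*=\infty$.*

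## Monotone Models with Multiple Mediators

Let $\Omega_X$ be an interval. Consider real variables
$$V_j:=f_j(X,V_{\mathrm{pa}(j)},U_j),\qquad j=1,\dots,n,$$
where $n\geq 2$, $\mathrm{pa}(j)\subset\{1,\dots,j-1\}$, $V_n=Y$, and every other $V_j$ is an ancestor of $Y$.

A *regime* for $V_j$ assigns a treatment value to each path from $X$ to $V_j$. Recursively, it is a tuple $\mathbf x=(x,(\mathbf x_i)_{i\in\mathrm{pa}(j)})$ in which $\mathbf x_i$ is a regime for $V_i$. It defines
$$V_j^{\mathbf x}=f_j\big(x,(V_i^{\mathbf x_i})_{i\in\mathrm{pa}(j)},U_j\big).$$
We write $\mathbf o$ for the regime whose entries all equal $o$. We say that $V_j$ is *rank preserving* if all the $V_j^{\mathbf x}$ have the same rank a.s. For $Y$ with two ordered mediators, this is Assumption 4.3 of Kawakami and Tian (2025b).

**Assumption 4** (Monotone mechanisms). The $U_j$ are independent real variables with positive densities. Each $f_j$ is continuous, is an increasing bijection of $\mathbb R$ in $u_j$, and is strictly monotone in each $v_i$, $i\in\mathrm{pa}(j)$. Each mediator responds to treatment: $\mathbb P(V_j^{\mathbf x}\ne V_j^{\mathbf o})>0$ for some $\mathbf x$.

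**Theorem 6** (Linear path models). *Under Assumption 4, $Y$ is rank preserving if and only if there are $h_j,e_j,h_{n,x}\in\mathcal H$, real functions $a_j$, and nonzero constants $\beta_{ji}$ such that the structural equations are*
$$h_j(V_j)=a_j(X)+\sum_{i\in\mathrm{pa}(j)}\beta_{ji}h_i(V_i)+e_j(U_j)\qquad(j<n),$$
$$h_{n,X}(Y)=\sum_{i\in\mathrm{pa}(n)}\beta_{ni}h_i(V_i)+e_n(U_n).$$

An ordinal assumption on the final outcome thus forces Wright's linear model, in suitable scales, on every mediator.

## Illustration

Consider $M=k(X)+U_M$ and $Y=f(X,M)+U_Y$, with normal noises, continuous $f$ and $k$, and $k$ nonconstant on an interval $\Omega_X$. Kawakami and Tian (2025a) state that nonlinear Gaussian models of this form satisfy their Assumption 5. This holds exactly when $f(x,m)=c(x)+\beta m$.

To see this, note that the $F_{x,m}$ are translates of one another. By Lemma 1, neither $f(x,m)-f(o,m)$ nor $f(o,m+k(x)-k(o))-f(o,m)$ can depend on $m$. Continuity then makes $f(o,\cdot)$ affine. The converse is immediate.

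The resulting error can be large. Let $M=\pi X+U_M$ and $Y=\sin M+\sigma U_Y$, with standard normal noises. The variables $Y_0$ and $Y_1$ have the same law, so (1) returns zero. However,
$$\text{NI-PNS}(0;0,1)=\mathbb P(\sin U_M<-\sigma|U_Y|)\longrightarrow\tfrac12\qquad(\sigma\to0).$$

## Conclusion

We classified the mediation models that satisfy the monotonicity assumptions used to identify direct and indirect PoC. These models have a rigid group structure and sharp observable implications, some of which remain when the mediator is unobserved.

The results concern exact monotonicity, real outcomes, and mediators that are unconfounded with the outcome. They do not bound the size of a violation. Stability under approximate monotonicity, vector outcomes, and finite-sample tests remain open.

## Appendix A: Facts on Transformation Groups

**Fact 1** (Gleason and Palais 1957, §7). A path-connected Hausdorff topological group whose compact metrizable subsets have bounded dimension becomes a connected Lie group in a finer group topology with the same continuous paths.

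For $G\subset\mathcal H$, the Lie dimension equals $\dim G$. Indeed, $G$ is a countable union of embedded compact balls, and the countable sum theorem applies (Hurewicz and Wallman 1941, Ch. III).

**Fact 2** (Lie; see Ghys 2001, §4.1). If a connected Lie group acts continuously and transitively on an open interval, its image is conjugate to $\mathrm{Loc}$, $\mathrm{Aff}$ or $\mathrm{Proj}$.

The conjugacy can be taken increasing, because $t\mapsto-t$ normalizes each group. The group $\mathrm{Proj}$ consists of all lifts of the action of $PSL_2(\mathbb R)$ on $\mathbb R/\pi\mathbb Z$. It therefore commutes with $t\mapsto t+\pi$ and acts simply transitively on the triples $t_1<t_2<t_3<t_1+\pi$.

**Fact 3** (Bochner and Montgomery; see Montgomery and Zippin 1955, Ch. V). A continuous action of a Lie group by $C^1$ diffeomorphisms is jointly $C^1$.

**Fact 4** (Hölder; see Ghys 2001, §6). A subgroup of $\mathcal H$ that acts freely on $\mathbb R$ is order-isomorphic to a subgroup of $(\mathbb R,+)$. If it is also transitive, it is conjugate in $\mathcal H$ to $\mathrm{Loc}$.

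We also use two elementary observations.

**(O1)** A path-connected subgroup of $\mathcal H$ is transitive on each component of the complement of its fixed set. Its nontrivial orbits are intervals and are open by homogeneity, so they cannot split a component.

**(O2)** A homeomorphism $g$ of $\mathbb R$ that normalizes $\mathrm{Loc}$ is affine. Indeed, $g(y+t)-g(y)$ is then a continuous additive function of $t$ alone.

## Appendix B: Proofs

### Proof of Lemma 1

Rank preservation gives $Y_{o,M_x}=\varphi_x(Y_o)$. Since $U_Y$ is independent of $U_M$, taking conditional laws given $U_M$ proves the first identity.

Fix $x'$ and let $\theta_x=\rho_{x',x}^{-1}\circ\rho_{o,x}$. Then $Y_{x',M_x}=\theta_x(Y_{o,M_x})$. The same conditioning gives $F_{x',m}=\theta_x\cdot F_{o,m}$ for $\mu_x$-almost every $m$.

If $\mu_x$ and $\mu_{x''}$ are not mutually singular, some $m$ satisfies this equation for both $x$ and $x''$. Freeness then gives $\theta_x=\theta_{x''}$. So $\theta_x$ is constant under Assumption 2, and locally constant on an interval under Assumption 2′. In both cases $\theta_x=\theta_o=\psi_{x'}$. ∎

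### Proof of Theorem 1 and Corollary 1

Necessity follows from Lemma 1.

For sufficiency, let $Z\sim\nu$, and let $\xi$ and $U_Y$ be uniform on $(0,1)$, all independent. Put $U_M=(Z,\xi)$. Use $\xi$ to draw $M_x$ from the conditional law of $M\sim\mu_x$ given $F_{o,M}\circ\varphi_x=Z$. Since the spaces are standard Borel, this can be done measurably in $(x,Z,\xi)$. By condition 2, $M_x\sim\mu_x$ and $F_{o,M_x}=\varphi_x\cdot Z$ a.s.

Set $f_Y(x,m,u)=F_{x,m}^{-1}(u)$. Condition 1 and positivity give $Y_{x',M_x}=\psi_{x'}\varphi_x(Z^{-1}(U_Y))$ a.s. Hence ranks are preserved.

If $\Omega_M$ is finite, then $\nu$ has finite support, and $\varphi_x\nu$ is equivalent to $\nu$ by Lemma 1 and positivity. So $\varphi_x$ permutes this support. Some power of $\varphi_x$ fixes a CDF and is the identity by freeness. An increasing map of finite order is the identity, so $\varphi_x=\mathrm{id}$. Lemma 1 now gives $Y_{x',M_x}=\psi_{x'}(Y_o)=Y_{x'}$. ∎

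### Proof of Lemma 2

Put $n=d+1$. For a function $g$ on $\mathbb R$ and $\mathbf z\in\mathbb R^n$, write $g(\mathbf z)=(g(z_i))_i$.

The set $\{F_{o,m}(\mathbf y):m\in\Omega_M\}$ is a locally Lipschitz image of a subset of $\mathbb R^d$. It therefore lies in a Borel null set $N\subset\mathbb R^n$. If $F$ has an almost everywhere positive density, then $\{\mathbf z:F(\mathbf z)\in N\}$ is null. By Fubini's theorem,
$$B=\big\{\mathbf z:\nu\{F:F(\mathbf z)\in N\}>0\big\}$$
is null as well.

The set $\{F:F(\mathbf y)\in N\}$ has full $\nu$-measure. If $g\nu$ is not singular to $\nu$, this set has positive measure under $g^{-1}\nu$. Since $g^{-1}\cdot F=F\circ g$, we obtain
$$g\nu\text{ is not singular to }\nu\quad\Longrightarrow\quad g(\mathbf y)\in B.\tag{4}$$

**Under Assumption 2.** By Lemma 1, $\varphi_x\nu$ is the image of $\mu_x$ under $m\mapsto F_{o,m}$, so it is equivalent to $\nu$. The elements of $\mathcal H$ with this property form a group. Thus (4) applies to every $g\in G$.

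**Under Assumption 2′.** We adapt the maximal-rank argument used for orbits of vector fields (Sussmann 1973).

Let $g_{s,t}=\varphi_s^{-1}\varphi_t$. Since $\varphi_o=\mathrm{id}$, every element of $G$ is a *word* $g=g_{s_1,t_1}\cdots g_{s_k,t_k}$. Define its *cost* as $\sum_j\mathrm{TV}(\mu_{s_j},\mu_{t_j})$. The cost is continuous in the parameters. It bounds $\mathrm{TV}(g\nu,\nu)$, by the triangle inequality and
$$\mathrm{TV}(g_{s,t}\nu,\nu)=\mathrm{TV}(\varphi_t\nu,\varphi_s\nu)\le\mathrm{TV}(\mu_t,\mu_s).$$

Let $E_k:\Omega_X^{2k}\to\mathbb R^n$ be the smooth map sending the parameters to $g(\mathbf y)$. By (4), it maps the open set of parameters of cost below 1 into a null set. Its rank there is thus at most $d$.

Let $r(\eta)$ be the largest rank of any $E_k$ at cost below $\eta$. This function is monotone and integer valued, so it equals a constant $r\le d$ on some interval $(0,\eta_0]$. Choose a word of rank $r$ and cost below $\eta_0/2$, and compose it on the left with its inverse word. The result has cost below $\eta_0$, has rank $r$, and sends $\mathbf y$ to itself. By maximality, the rank is constant near these parameters. A small neighborhood of them is therefore mapped onto an $r$-dimensional submanifold $\Sigma$ through $\mathbf y$.

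Define vector fields on $\mathbb R$ by
$$v_x=\partial_tg_{x,t}|_{t=x}=\partial_x\varphi_x/\partial_y\varphi_x,$$
and let $\mathfrak g$ be the Lie algebra they generate. Composing a word on the left with $g_{x,t}$ at $t=x$ adds no cost, so it cannot raise the rank above $r$. Hence $\mathbf z\mapsto v_x(\mathbf z)$ is tangent to $\Sigma$, and so are all brackets of these fields. It follows that $\{w(\mathbf y):w\in\mathfrak g\}$ has dimension at most $d$.

This holds for every $\mathbf y\in\mathbb R^{d+1}$. Any $d+1$ linearly independent functions have a nonsingular evaluation matrix at some $\mathbf y$. Therefore $\dim\mathfrak g\le d$.

Given $w\in\mathfrak g$, solve the linear equation $\dot w_t=[v_t,w_t]$ in $\mathfrak g$ with $w_o=w$. Then
$$\partial_t\big((\varphi_t)_*w_t\big)=(\varphi_t)_*\big(\dot w_t-[v_t,w_t]\big)=0,$$
so $\varphi_t^*w=w_t\in\mathfrak g$. As $\mathfrak g$ is finite dimensional, $G$ preserves it.

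Finally, $\partial_sg_{s,t}=-v_s\circ g_{s,t}$ and $\partial_tg_{s,t}=((g_{s,t})_*v_t)\circ g_{s,t}$. By the chain rule, every parameter derivative of a word $g$ has the form $w\circ g$ with $w\in\mathfrak g$. So each $E_k$ has rank at most $d$ everywhere, and its image is null by Sard's theorem. The orbit is the countable union of these images. ∎

### Proof of Lemma 3

Enumerate the rationals as $y_1,y_2,\dots$, and let $t_1,t_2,\dots$ be independent uniform variables. Fix a set $J$ of $d+1$ indices and $q\in\mathbb Q^J$. Almost surely, $(t_i+q_i)_{i\in J}$ lies outside the orbit of $(y_i)_{i\in J}$. There are countably many such conditions. We can therefore fix $(t_i)$ so that, for every $g\in G$, the sequence $(g(y_i)-t_i)_i$ has at most $d$ rational coordinates.

The map from $g$ to this sequence is continuous and injective. It embeds each compact subset of $G$ in $Q_0\cup\dots\cup Q_d$, where $Q_k\subset\mathbb R^{\mathbb N}$ is the set of sequences with exactly $k$ rational coordinates.

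Fixing the positions and values of those coordinates writes $Q_k$ as a countable union of relatively closed sets. Each is a product of copies of the irrationals, so it has dimension zero. By the countable sum theorem, $\dim Q_k=0$. A union of $d+1$ zero-dimensional sets has dimension at most $d$ (Hurewicz and Wallman 1941, Chs. II–III). ∎

### Proof of Theorem 2

**(A).** By Assumption 3, $x\mapsto\varphi_x^{-1}=\rho_{o,o}^{-1}\circ\rho_{o,x}$ is continuous. It equals the identity at $o$, so $G$ is path connected. Lemmas 2 and 3 and Fact 1 make $G$ a connected Lie group of dimension at most $d$, acting continuously on $\mathbb R$. It is transitive on each cell by (O1), and Fact 2 applies.

**(B).** If (2) holds, every $Y_{x',M_x}$ is a fixed strictly increasing function of $A(M_o)(\varepsilon)$. Hence ranks are preserved.

Conversely, (A) gives a geometry with $G\subset\Gamma$. We construct a measurable map $\alpha:\mathcal D\to\Gamma$ such that
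$$\alpha(g\cdot F)=g\,\alpha(F)\qquad(g\in\Gamma).\tag{5}$$
For the three groups acting on $\mathbb R$, put $t_1=F^{-1}(1/2)$ and define $\alpha(F)$ as follows.

- For $\mathrm{Loc}$, it sends $0$ to $t_1$.
- For $\mathrm{Aff}$, it sends $(0,1)$ to $(t_1,F^{-1}(3/4))$.
- For $\mathrm{Proj}$, put $p=F(t_1+\pi)-1/2$. Then $\alpha(F)$ sends $(0,1,2)$ to $\big(t_1,F^{-1}(1/2+p/3),F^{-1}(1/2+2p/3)\big)$.

Quantiles are equivariant, and $p$ is invariant because $\mathrm{Proj}$ commutes with translation by $\pi$. So (5) holds in each case.

For a general geometry, let $Y\sim F$. On each cell $I$, apply this construction to the law of $h_I(Y)$ given $Y\in I$, and conjugate back by $h_I$. Extend by the identity on neutral thresholds. The result is an increasing bijection of $\mathbb R$ that lies in $\Gamma$ and satisfies (5).

Now set
$$A(m)=\alpha(F_{o,m}),\quad W(m)=A(m)^{-1}\cdot F_{o,m},\quad\gamma_x=\varphi_x,\quad\varepsilon=A(M_o)^{-1}(Y_o).$$
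Lemma 1 and (5) give the three identities in (2). Given $(U_X,U_M)$, the variable $Y_o$ has CDF $F_{o,M_o}$, so $\varepsilon$ has CDF $W(M_o)$. ∎

### Proof of Theorem 3

By Theorem 2, $G$ is a connected one-dimensional Lie group. It has no torsion, so $G=\{\Phi_t\}\cong\mathbb R$. Write $\varphi_x=\Phi_{a(x)}$. By Lemma 1, $\varphi_x=F_{o,m'}^{-1}\circ F_{o,m}$ for some $m,m'$. Thus $G$ consists of $C^1$ diffeomorphisms, and $\Phi$ is jointly $C^1$ by Fact 3.

Fix a cell $I$ and $y_0\in I$, and let $\iota(t)=\Phi_t(y_0)$. This map is onto $I$, and $\iota'(t)=\Phi_t'(y_0)\iota'(0)$. So $\iota'$ never vanishes, and $\iota$ is a $C^1$ diffeomorphism. We orient $t$ so that $\iota$ is increasing.

Define $b(m)$ by requiring $\iota(b(m))$ to be the median of $F_{o,m}$ conditioned on $I$. The implicit function theorem shows that $b$ is $C^1$. For each $y$, the function $w_y(m)=F_{o,m}(\Phi_{b(m)}(y))$ is then $C^1$ too, and
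$$F_{o,m'}=\Phi_t\cdot F_{o,m}\quad\Longrightarrow\quad b(m')=b(m)+t,\quad w_y(m')=w_y(m).\tag{6}$$

We show that $w_y$ is constant. Let $D=\{m:w_y'(m)\ne0\}$ and $B=\{F_{o,m}:m\in D\}$. The set $B$ is $\sigma$-compact, hence Borel. Since $w_y$ is countable-to-one on $D$, (6) shows that $B$ meets each $G$-orbit in a countable set. Freeness and Fubini's theorem give $(\Phi_t\nu)(B)=0$ for almost every $t$.

This extends to every $t$. Under Assumption 2, the measures $\Phi_t\nu$ are all equivalent. Under Assumption 2′, $a(x)=\iota^{-1}(\varphi_x(y_0))$ is $C^1$ and nonconstant, so it has a continuous local inverse somewhere. Then $t\mapsto\Phi_t\nu$ is TV-continuous on an interval, and hence everywhere by the group law.

Consequently $\mu_x(D)\le(\varphi_x\nu)(B)=0$ for all $x$. The open set $D$ is therefore empty, and $w_y$ is constant.

Put $\varepsilon_M=b(M_o)$ and $\varepsilon=\Phi_{-b(M_o)}(Y_o)$. Given $(U_X,U_M)$, the variable $\varepsilon$ has the nonrandom CDF $y\mapsto w_y$. So $X,\varepsilon_M,\varepsilon$ are independent. Lemma 1 and (6) give the representation. If $I=\mathbb R$, take $h_{x'}=\iota^{-1}\psi_{x'}^{-1}$ and $\varepsilon_Y=\iota^{-1}(\varepsilon)$. ∎

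### Proof of Theorem 4

Let $E_{s,x}=\{Y_{s,M_x}\ge y\}$. Its probability $r_x(s)=\int p_m(s)\,\mu_x(dm)$ belongs to $\mathcal D$ as a function of $s$. Under threshold monotonicity, $E_{s,x}$ therefore increases with $s$, up to null sets.

Define the critical dose
$$\tau(m,u)=\inf\{q\in\mathbb Q:f_Y(q,m,u)\ge y\},\qquad T_x=\tau(M_x,U_Y).$$
The event $\{T_x<s\}$ is the union of the $E_{q,x}$ over rational $q<s$. By continuity of $r_x$, it equals $E_{s,x}$ a.s. In particular, $T_x$ is a.s. finite.

Conditioning on $M_x$ shows that $\tau(m,U_Y)$ has CDF $p_m$ outside a Borel set of $m$ that is null for every $\mu_x$. On that set, redefine $\tau$ as $p_m^{-1}$ of an extra independent uniform noise.

The SCM with outcome $\tau(M,U_Y)$ has no direct effect and satisfies the assumptions of Theorem 2. It is rank preserving, because all the events $\{T_x<s\}$ are nested. Theorems 2 and 3, with $\psi_{x'}=\mathrm{id}$, give the stated forms.

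Conversely, the events $\{A(M_o)(\varepsilon)<\gamma_x^{-1}(x')\}$ are nested. ∎

### Proof of Theorem 5

Lemmas 2 and 3 give $d^*\ge\dim G$. The group $G$ is path connected. If $\dim G=0$, it is trivial and a constant mediator suffices. Suppose $1\le\dim G<\infty$. By Facts 1 and 3, $G$ is a Lie group with a jointly $C^1$ action.

For a density $r$ and a probability measure $\lambda$ on $G$, write $g_*r=(r\circ g^{-1})(g^{-1})'$ and $\lambda*r=\int g_*r\,\lambda(dg)$.

*Claim.* For every continuous, positive, integrable $r$, there are a continuous positive function $k$ and a probability measure $\lambda$ equivalent to Haar measure such that $\lambda*k$ is continuous and
$$\lambda*k\le\tfrac34r,\qquad\int k\ge\tfrac14\int r.$$

To prove this, exhaust $G$ by compact neighborhoods $N_0\subset N_1\subset\cdots$ of the identity. The functions $k_j=\min_{g\in N_j}(g^{-1})_*r$ are continuous and positive. Taking $L$ large and then $N_0$ small ensures $\int_{-L}^Lk_0\ge\frac12\int r$.

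Set $c_0=1$, and choose $c_j\ge1$ with $c_jk_j\ge k_0$ on $[-L-j,L+j]$. Let $k=\frac12\min_jc_jk_j$. Locally this is a finite minimum, so $k$ is continuous and positive. It equals $k_0/2$ on $[-L,L]$, and $g_*k\le c_jr/2$ for $g\in N_j$.

Let $\lambda_j$ be normalized Haar measure on $N_j$. Choose $\eta_j>0$ with $\sum\eta_j=1$ and $\sum\eta_jc_j\le3/2$, and put $\lambda=\sum\eta_j\lambda_j$. The series for $\lambda*k$ converges locally uniformly and is at most $3r/4$. This proves the claim.

Apply the claim to the density $r$ of $R_o$, then to the remainder $r-\lambda*k$, and so on. The remainders are continuous and positive, and their integrals decrease geometrically. Hence $r=\sum_{i\geq1}\lambda^{(i)}*k^{(i)}$ almost everywhere. Let $K_i$ be the CDF with density proportional to $k^{(i)}$.

Draw $J$ with $\mathbb P(J=i)=\int k^{(i)}$, and then draw $\zeta\sim\lambda^{(J)}$. With an independent uniform $U_Y$, define
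$$U_M=(J,\zeta),\qquad M_x=(J,\varphi_x\zeta),\qquad f_Y((i,g),u)=g(K_i^{-1}(u)).$$
Then $Y_o\sim R_o$ and $Y_x=\varphi_x(Y_o)\sim R_x$, so ranks are preserved. Each $\mu_x$ is equivalent to counting measure times Haar measure. The conditional CDF $K_i(g^{-1}(y))$ has a positive density and is $C^1$ in $g$.

Cut $\mathbb N\times G$ into countably many Borel pieces, each relatively compact in a chart. Use the charts to place these pieces in separated balls of $\mathbb R^{\dim G}$. Assumptions 1–3 now hold, so $d^*\le\dim G$.

If no threshold is neutral, $G$ acts faithfully and transitively on $\mathbb R$ by (O1). Facts 1 and 2 give the last assertion. ∎

### Proof of Corollaries 2 and 3

Suppose that an $n\times n$ matrix $[S(x_j,p_i)]$ is nonsingular. The maps $\chi_{s,t}=\rho_{o,s}\circ\rho_{o,t}^{-1}$ belong to $\rho_{o,o}G\rho_{o,o}^{-1}$. At $s_j=x_j$, the $C^1$ map
$$(s_1,\dots,s_n)\longmapsto\big(\chi_{s_1,x_1}\circ\dots\circ\chi_{s_n,x_n}(p_i)\big)_{i\le n}$$
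has Jacobian $-[S(x_j,p_i)]$. So the $G$-orbit of $(\rho_{o,o}^{-1}(p_i))_i$ has nonempty interior.

For $n=d+1$, this contradicts Lemma 2. For four points in one cell, Theorem 2(A) would give an orbit with interior for a smooth action on $\mathbb R^4$ of a Lie group of dimension at most 3. This is impossible, which proves Corollary 2.

For Corollary 3, let $\kappa=\beta_1'/\beta_0'$. Implicit differentiation gives
$$S(x,p)=\frac{\beta_1(p)/\beta_0'(p)}{1+x\kappa(p)}.$$
If $\kappa$ is constant, the $\varphi_x$ are all translations or all dilations about one point. Hence $\dim G\le1$.

Otherwise $\kappa$ takes uncountably many values. The zeros of $\beta_1$ at which $\kappa\ne0$ are isolated, so $\kappa$ takes infinitely many values on $\{\beta_1\ne0\}$. Cauchy's matrix $[1/(1+x_j\kappa_i)]$ is nonsingular when the $x_j$ are distinct and the $\kappa_i$ are distinct. Thus $S$ has nonsingular submatrices of every size, and Corollary 2 gives $d^*=\infty$. ∎

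### Proof of Theorem 6

If the linear equations hold, substitution writes $h_{n,x}(Y^{\mathbf x})$ as a function of $\mathbf x$ plus a function of the noises. Hence $Y$ is rank preserving.

For the converse, note that $V_i^{\mathbf x_i}(u)$ is continuous, depends only on $u_1,\dots,u_i$, and is an increasing bijection in $u_i$. Its CDF therefore lies in $\mathcal D$. We also have *triangularity*: for fixed regimes and fixed $u_1,\dots,u_i$, where $i\ge0$, the values of all parents with index above $i$ can be prescribed freely by choosing the later noises.

Suppose that $V_j$ is rank preserving and $\mathrm{pa}(j)\neq\emptyset$. Then $V_j^{\mathbf x}=T_{\mathbf x}(V_j^{\mathbf o})$ for some $T_{\mathbf x}\in\mathcal H$. By continuity and full support, this holds for every $u$. Write $f_v=f_j(o,v,\cdot)\in\mathcal H$, and let $v^{\mathbf x}(u)$ be the vector of parent values. Then
$$f_j(x,v^{\mathbf x}(u),\cdot)=T_{\mathbf x}f_{v^{\mathbf o}(u)}.\tag{7}$$
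In particular, $T_{\mathbf x}$ is continuous in $\mathbf x$, and $f_j(x,v,\cdot)=T_{(x,\mathbf o)}f_v$ for all $v$.

**Step 1: each parent acts by translations.** Call $\mathbf x$ an *$i$-regime* if it agrees with $\mathbf o$ outside the block $\mathbf x_i$. Let $G_i$ be generated by the $T_{\mathbf x}$ of the $i$-regimes. Let $\ell_i(v)$ be the set of $f_{v'}$ such that $v'$ agrees with $v$ outside coordinate $i$. By (7) and triangularity, $G_if_v\subset\ell_i(v)$.

By strict monotonicity, distinct members of $\ell_i(v)$ differ at every point. So $G_i$ acts freely on $\mathbb R$. It is path connected, and it is nontrivial because $V_i$ responds to treatment. By (O1) and Fact 4, it is conjugate to $\mathrm{Loc}$. Since a member of $\ell_i(v)$ is determined by its value at $0$, transitivity gives $G_if_v=\ell_i(v)$.

**Step 2: the groups coincide.** Let $i<l$ be parents and $\mathbf x$ an $i$-regime. Given $v$, choose $u$ with $v^{\mathbf o}(u)=v$, and put $v'=v^{\mathbf x}(u)$. By triangularity, we can vary $v_l$ while fixing $u_1,\dots,u_i$ and the other parent values. This leaves $v_i'$ unchanged. So (7) gives $T_{\mathbf x}\ell_l(v)=\ell_l(v')$, that is,
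$$T_{\mathbf x}G_lf_v=G_lT_{\mathbf x}f_v.$$

Thus $T_{\mathbf x}$ normalizes $G_l$. By (O2), it is affine in a coordinate in which $G_l=\mathrm{Loc}$. It is either the identity or free of fixed points, so it is a translation. Hence $G_i\subset G_l$. Equality follows because both groups are simply transitive.

Let $h\in\mathcal H$ conjugate this common group to $\mathrm{Loc}$. Changing one coordinate of $v$ at a time gives
$$h(f_v(u_j))=b(v)+e(u_j).$$
Here $e=h\circ f_0\in\mathcal H$, and $b$ is continuous and a homeomorphism of $\mathbb R$ in each coordinate.

**Step 3: $b$ is additive.** Suppose inductively that $b(v)=\sum_{k<i}b_k(v_k)+\tilde b(v_i,z)$, where the sum runs over the earlier parents and $z$ lists the later ones. Applying (7) to $i$-regimes and using triangularity gives
$$\tilde b(V_i^{\mathbf x_i}(u),z)-\tilde b(V_i^{\mathbf o}(u),z)=c(\mathbf x_i)\qquad\text{for all }u,z,\tag{8}$$
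where $c$ is continuous and nonconstant.

Say that $t\sim t'$ if $\tilde b(t,z)-\tilde b(t',z)$ does not depend on $z$. For fixed $u$, the values $V_i^{\mathbf x_i}(u)$ form an interval inside one equivalence class. Choose $\mathbf x_i^*$ with $c(\mathbf x_i^*)$ interior to the range of $c$. By (8) and strict monotonicity, $V_i^{\mathbf x_i^*}(u)$ is interior to that interval. As $u$ varies, this point covers $\mathbb R$.

All classes are therefore open, so there is only one. Hence $\tilde b(t,z)=b_i(t)+\tilde b(0,z)$ for some homeomorphism $b_i$. By induction, $b(v)=\sum_ib_i(v_i)$ up to a constant, which we absorb into $e$.

**Step 4: the scales agree.** Call a homeomorphism $s$ of $\mathbb R$ a *scale* for $V_i$ if $s(V_i^{\mathbf x_i})-s(V_i^{\mathbf o})$ is nonrandom for every regime. A variable with a scale is rank preserving, and (8) shows that $b_i$ is a scale for $V_i$. Working backward from $Y$, every mediator $V_i$ has a scale. Fix an increasing one, $h_i$.

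In any scale for $V_i$, the maps $T_{\mathbf x}$ of that node generate a nontrivial path-connected group of translations, which must be all of $\mathrm{Loc}$. By (O2), any two scales for $V_i$ are affinely related. So in the equation for $V_j$ we have $b_i=\beta_{ji}h_i+\text{constant}$, with $\beta_{ji}\ne0$.

If $V_j$ is a mediator with $\mathrm{pa}(j)\ne\emptyset$, the common group of Step 2 is a transitive group of translations in the scale $h_j$. We may therefore take $h=h_j$. In this scale, $T_{(x,\mathbf o)}$ is translation by some $a_j(x)$, which gives the equation for $V_j$. If $\mathrm{pa}(j)=\emptyset$, the equation follows directly from the definition of a scale. For $Y$, take $h_{n,x}=h\circ T_{(x,\mathbf o)}^{-1}$. ∎
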